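\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\I}{\mathbb{I}}

\title{On the smallest unit-level loss of \\ design-unbiased Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Machine Learning (ML) algorithm that fills in the unobserved outcomes of a finite population may be required to be design-unbiased for every class count, or for the whole distribution function of a real outcome. We determine how accurate such an algorithm can be at the unit level, given a simple random sample of size $n$. Its anticipated loss is at least the expected cost per unit of optimally reassigning the outcomes of $n+1$ random units among these same units. For every data distribution, we construct algorithms that are exactly unbiased in all populations and come within $(14C+3)/(n+1)$ of this bound for $C$ classes, and within $16/(n+1)$ for outcomes in $[0,1]$ under squared loss. Neither order can be improved. The constructions accept any trained score, and the binary classifier can be made deterministic when the scores are distinct.
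\end{abstract}

\section{Introduction}

Godambe and Joshi (1965) bound from below the anticipated variance of any design-unbiased estimator of a total. A model is used to assess the estimator, whose unbiasedness must hold whether or not the model is right. An et al.\ (2026) give conditions under which ML-assisted estimators reach this bound asymptotically, and Aronow and Lopatto (2026) obtain a minimax counterpart for bounded outcomes. These results concern aggregates. When the predicted outcomes are also used one by one, as in a statistical register, one would like to know what unbiasedness costs at the unit level.

Zhang et al.\ (2026), building on Sanguiao-Sande and Zhang (2021), tune an arbitrary predictor by its out-of-bag errors so that the predicted total is exactly design-unbiased. They classify a binary outcome by drawing it at random with the tuned probability. Such a draw can nearly double the error of the best classifier, even when the probability is correct. Moreover, the tuned value may leave $[0,1]$, and the unbiasedness result does not cover its truncation. They leave open how accuracy can be maximised subject to unbiasedness.

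Several related problems are well understood. When the data distribution is known, minimising loss subject to a correct marginal distribution of the output is a transport problem, which is an endpoint of the perception--distortion tradeoff (Blau and Michaeli, 2018; Freirich et al., 2024). Dong et al.\ (2024) assign labels to match a reference distribution and find this much more accurate than random draws, but the counts inherit any bias of the reference. Donor and random imputation (Little, 1988; Chauvet et al., 2011) aim to preserve the outcome distribution in large samples. However, none of these works requires exact unbiasedness in every population at a fixed sample size. We shall see that this requirement changes the optimum.

We address three questions under simple random sampling (SRS): (i) which algorithms are design-unbiased for the outcome distribution, (ii) how small their unit-level loss can be, and (iii) how that loss can be reached. Let $L_n^*(P)$ be the smallest anticipated loss under a distribution $P$. For the expected assignment cost $A_n(P)$ defined in \eqref{An}, we prove
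\[
0\leq L_n^*(P)-A_n(P)\leq
\begin{cases}
(14C+3)/(n+1) & \text{for $C$ classes and any loss in $[0,1]$,}\\
16/(n+1) & \text{for outcomes in $[0,1]$ and squared loss,}
\end{cases}
\]
for every $P$ and $n$, and we show that both orders are sharp.

The lower bound is short, and the main work is to attain it. The outcomes of $n+1$ units must be shared out among them almost optimally, while no unit's share depends on its own outcome. This leave-one-out formulation follows Haussler et al.\ (1994). The independence requirement is called impartiality in social choice (de Clippel et al., 2008; Alon et al., 2011; Cembrano et al., 2023). There the prizes or positions to be shared out are fixed, whereas here they are the hidden inputs themselves.

Section \ref{sec:lower} gives the lower bound. Sections \ref{sec:ordered} and \ref{sec:cat} give the constructions for ordered and categorical outcomes. Section \ref{sec:scope} treats sharpness, trained scores and other designs, and Section \ref{sec:final} concludes.

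\section{Design-unbiased algorithms} \label{sec:lower}

Let $U=\{1,\dots,N\}$ be a population with features $x_i$ and outcomes $y_i\in\mathcal Y$, where $\mathcal Y$ is either $\{1,\dots,C\}$ with $C\geq2$, or a Borel subset of $[0,1]$. Let $s$ be drawn by SRS without replacement, with size $1\leq n<N$. Write $R=U\setminus s$ and $m=n+1$, and let $\delta_v$ be the point mass at $v$.

An \emph{algorithm} gives a unit with features $x$ a value $\hat y$ drawn from a probability distribution $F(x,s)$ on $\mathcal Y$. This distribution is a measurable function of $x$ and the unordered data $\{(x_j,y_j):j\in s\}$. Any internal randomisation, such as a training--test split, is averaged into $F$. The SRS classifiers of Zhang et al.\ (2026) have this form.

\paragraph{Definition} An algorithm is \emph{design-unbiased} if, for every population of size $N$,
\begin{equation}\label{unb}
E_p\Big(\sum_{i\in R}F(x_i,s)\Big)=E_p\Big(\sum_{i\in R}\delta_{y_i}\Big),
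\end{equation}
where $E_p$ is the expectation over samples.

\medskip
For binary outcomes, \eqref{unb} says that $\sum_s y_i+\sum_R\hat y_i$ is unbiased for the population total. In general it says the same of every class count, or of the population distribution function at every point.

\subsection{Conservation of outcomes}

Given a collection $S$ of $m$ units, write $F_i=F(x_i,S\setminus\{i\})$. All proofs are in Appendix \ref{app}.

\begin{lemma}\label{lem:cons}
An algorithm is design-unbiased if and only if, for every $S$,
\begin{equation}\label{cons}
\sum_{i\in S}F_i=\sum_{i\in S}\delta_{y_i}.
\end{equation}
In particular, the property does not depend on $N$.
\end{lemma}

This is an instance of the uniqueness of symmetric unbiased statistics (Halmos, 1946). We refer to \eqref{cons} as \emph{conservation}: the leave-one-out predictions can only redistribute the outcomes that are present.

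\subsection{The assignment bound}

Let $\ell(v,y)\in[0,1]$ be the loss of predicting $v$ when the outcome is $y$. To assess an algorithm, let the population be drawn IID from a distribution $P$, and define the \emph{anticipated loss} and the conditional cost by
\[
L(F,P)=E\Big(\frac1{N-n}\sum_{i\in R}\ell(\hat y_i,y_i)\Big)
\quad\text{and}\quad c(x,v)=E\big(\ell(v,y)\mid x\big).
\]
Let $L_n^*(P)$ be the infimum of $L(F,P)$ over design-unbiased algorithms. An algorithm in this infimum may be tailored to $P$, but must satisfy \eqref{unb} in all populations. For $m$ IID units, with $\sigma$ ranging over permutations, let
\begin{equation}\label{An}
A_n(P)=\frac1m\,E\Big(\min_\sigma\sum_{i=1}^m c(x_i,y_{\sigma(i)})\Big).
\end{equation}

\begin{proposition}\label{prop:lower}
Every design-unbiased algorithm satisfies $L(F,P)\geq A_n(P)$ for every $P$.
\end{proposition}

Two benchmarks help to interpret the bound. Let $A_\infty(P)$ be the infimum of $E\,c(x,v)$ over couplings of $x$ with a variable $v$ distributed as $y$. This is the transport value for known $P$. For categorical outcomes, let $\Gamma(P)=1-E\sum_v\Pr(y=v\mid x)^2$. This is the error of randomised classification with the true probabilities, and the nearest-neighbour limit of Cover and Hart (1967).

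\begin{coro}\label{cor:bench}
Suppose there are $C$ classes.
\begin{enumerate}
\item[(a)] $A_\infty(P)\leq A_n(P)\leq A_\infty(P)+\sqrt{C/(2m)}$.
\item[(b)] Under misclassification loss, $\Gamma(P)\leq2A_n(P)$. Moreover, $L(F,P)\geq\Gamma(P)$ for any design-unbiased algorithm that copies the outcome of a donor selected with probabilities depending on the features alone.
\end{enumerate}
\end{coro}

Thus the error of randomised classification can at best be halved. A donor rule can make progress towards this only if it looks at the outcomes when selecting the donor.

\begin{example}\label{ex}
Let $x$ be uniform on $\{0,1\}$, and let $y$ equal $x$ flipped independently with probability $\epsilon\in(0,\frac12)$. Under misclassification loss, $c(x,v)=\epsilon+(1-2\epsilon)\I(v\neq x)$. Hence $A_\infty=\epsilon$ and $\Gamma=2\epsilon(1-\epsilon)$. By the central limit theorem,
\begin{equation}\label{exAn}
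A_n=\epsilon+\frac{1-2\epsilon}{m}\,E\Big|\sum_{i=1}^m(y_i-x_i)\Big|
=\epsilon+(1-2\epsilon)\sqrt{\frac{2\epsilon}{\pi n}}\,\{1+o(1)\}.
\end{equation}
The best classifier $\hat y=x$ has the correct marginal under this $P$. Protection against bias in all other populations nevertheless costs order $n^{-1/2}$.
\end{example}

\section{Ordered outcomes} \label{sec:ordered}

Let $\mathcal Y\subseteq[0,1]$ and $\ell(v,y)=(v-y)^2$, which includes binary misclassification. With $\eta(x)=E(y\mid x)$, the best permutation matches the sorted outcomes to the sorted values of $\eta$, so that
\[
A_n(P)=E\,\mathrm{Var}(y\mid x)+\frac1m\,E\sum_{i=1}^m\big(y_{(i)}-\eta_{(i)}\big)^2.
\]

Number the $m$ units in increasing order of a score. We would like to give $y_{(i)}$ to unit $i$, but $y_{(i)}$ depends on the unknown $y_i$. A standard route to impartiality is a random split (Alon et al., 2011), where each half would receive the outcomes of the other. That has error of order $n^{-1/2}$ in Example \ref{ex} even at $\epsilon=0$, where $A_n=0$. The next result shows that a bounded number of ranks is all that need be lost. Let $\rho(j)$ be the rank of $y_j$, with ties between outcomes always broken by unit number.

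\begin{proposition}\label{prop:sort}
For every $m\geq2$, there are doubly stochastic matrices $W(y)$, $y\in\mathbb R^m$, with zero diagonal, such that row $i$ does not depend on $y_i$, and $W_{ij}(y)>0$ only if $|\rho(j)-i|\leq8$.
\end{proposition}

\subsection{A donor rule}

For $m\leq4$, take $W_{ij}=1/(m-1)$ for $j\neq i$. Otherwise let $M=\lfloor(m+1)/3\rfloor$, and form the blocks
\[
B_a=\{3a-2,3a-1,3a\}\quad(1\leq a<M),\qquad B_M=\{3M-2,\dots,m\}.
\]
The last block has 2, 3 or 4 units. Choose a \emph{delegate} $d_a\in B_a$ uniformly and independently for each block. For $a<b$ and $j\notin\{d_a,d_b\}$, let $r_{ab}(j)$ be the rank of $y_j$ among the $m-2$ units other than $d_a,d_b$. Distribute all $m$ units, as donors, in two steps.
\begin{enumerate}
\item For each unit $j$, list the blocks $1,\dots,M$, omitting block $a$ if $j=d_a$. For consecutive entries $a<b$ of this list, say that $j$ \emph{passes} $(a,b)$ if $r_{ab}(j)\leq3(b-1)$. Send $j$ to the left block of the first pair it passes, or to the last block of its list if it passes none.
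\item For each $a=2,\dots,M$ such that Step 1 sent $d_a$ to a block below $a$, move the unit $g_a$ from block $a-1$ to block $a^+=\min(a+1,M)$. Here $g_a$ is the unit with $r_{a-1,a^+}(g_a)=3a-4$.
\end{enumerate}
The proof verifies that Step 1 does send $g_a$ to block $a-1$. Let $D_a$ be the final set of donors of block $a$, and put
\begin{equation}\label{W}
W_{ij}(y)=\Pr(d_a=i,\ j\in D_a)\qquad(i\in B_a).
\end{equation}
Step 1 sorts the donors approximately without letting any delegate influence its own block. Step 2 restores the block sizes, by transfers that neither of the two delegates concerned can influence.

Given a fixed score $\mu(x)$, the \emph{donor rule} sorts the sample together with the new unit by $\mu$, breaking ties at random. It makes the new unit the delegate of its block $a$, chooses the other delegates at random, and copies the outcome of a uniformly chosen member of $D_a$. This draws a donor from the new unit's row of $W$, which is also the definition of the rule when $m\leq4$.

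\subsection{Loss and deterministic classification}

Let $\Delta=\max_{|r-r'|\leq15}|y_{(r)}-y_{(r')}|\leq1$, computed from $m$ IID outcomes.

\begin{coro}\label{cor:ordered}
For any score $\mu$, the donor rule is design-unbiased, and
\begin{equation}\label{ub1}
L(F,P)\leq A_n(P)+\frac{16\,E(\Delta)}{n+1}+2\inf_h E\big|h(\mu(x))-\eta(x)\big|,
\end{equation}
where $h$ ranges over nondecreasing functions into $[0,1]$.
\end{coro}

The last term vanishes if the score orders the units correctly, whether or not it is calibrated. If $y$ is supported on an interval, with density bounded away from zero there, then $E(\Delta)=O(n^{-1}\log n)$ by comparison with the largest uniform spacing. The remainder is then only $O(n^{-2}\log n)$.

\begin{coro}\label{cor:det}
For binary outcomes, there is a design-unbiased classifier satisfying \eqref{ub1} that is deterministic whenever the $n+1$ scores are distinct.
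\end{coro}

Zhang et al.\ (2026) point out that thresholding is generally biased. Corollary \ref{cor:det} shows that, for a classifier with a given score, randomisation is needed only to break ties.

\section{Categorical outcomes} \label{sec:cat}

With unordered classes, the optimal assignment is no longer a sorting. We identify distributions on $\{1,\dots,C\}$ with vectors, so that $\delta_v$ is a unit vector.

\begin{proposition}\label{prop:cat}
For any $m\geq2$ and costs $c_{iv}\in[0,1]$, there are probability vectors $f_1(y),\dots,f_m(y)$, where $f_i$ does not depend on $y_i$, such that for every $y\in\{1,\dots,C\}^m$,
\[
\sum_i f_i=\sum_i\delta_{y_i}\quad\text{and}\quad
\sum_{i,v}c_{iv}f_{iv}\leq\min_\sigma\sum_i c_{i,y_{\sigma(i)}}+14C+3.
\]
\end{proposition}

For $m=2$ the units exchange outcomes, so let $m\geq3$. Work with the gains $w_{iv}=1-c_{iv}$. For $z\in\mathbb Z^C$, let $T(z)$ be the zero--one $m\times C$ matrix of largest gain with row sums at most 1 and column sums at most $z_v^+=\max(z_v,0)$. Break ties by a fixed positive perturbation of $w$ that gives distinct sets of entries distinct sums, and is small enough to preserve all strict comparisons between such sums.

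Let $J^+(z)$ be the set of entries that are 0 in $T(z)$ and 1 in $T(z-\delta_u)$ for some class $u$. Define $J^-(z)$ with 0 and 1 interchanged.

\begin{lemma}\label{lem:tree}
For every $z$, we have $|J^+(z)|\leq C$ and $|J^-(z)|\leq C$.
\end{lemma}

Each of the $C$ possible reductions of capacity can move up to $C$ units, but together they also move at most $C$. This is a variant of the forest structure of generic assignment markets; see Hsu et al.\ (2016, Section 4).

A unit that does not know its own outcome does not know at which $z$ to apply the lemma. We therefore average over geometric noise, a device borrowed from differential privacy (Ghosh et al., 2012). Let $\xi_1,\dots,\xi_C$ be IID with $\Pr(\xi_v=t)=\frac13\,2^{-|t+1|}$ for $t\in\mathbb Z$, and set
\[
\bar T(z)=E\,T(z+\xi),\qquad\theta^\pm_{iv}(z)=\Pr\big((i,v)\in J^\pm(z+\xi)\big).
\]
For a vector $h$ of class counts with total $m-2$, define
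\begin{align*}
G_{iv}(h)&=\I(h_v\geq1)\,\big(\bar T_{iv}(h)-2\theta^+_{iv}(h)\big)^+,\\
H_i(h)&=G_i(h)+\Big(1-\sum_vG_{iv}(h)\Big)\frac{h}{m-2}.
\end{align*}
Here $G_i$ is a cautious claim by unit $i$, and $H_i$ completes it to a probability vector. Let $k^i$ and $k^{ij}$ be the class counts of the units other than $i$, and other than $i,j$, respectively. The vectors of Proposition \ref{prop:cat} are
\begin{equation}\label{f}
f_i=\frac1{m-1}\Big\{k^i+\beta\sum_{j\neq i}\big(H_i(k^{ij})-H_j(k^{ij})\big)\Big\},
\qquad\beta=\frac{m-2}{m+7C-1}.
\end{equation}
Formula \eqref{f} has the form of the out-of-bag tuning of Zhang et al.\ (2026), with test sets of size one, applied to $\beta H$. The choice of $H$ and $\beta$ keeps the tuned vector nonnegative and nearly optimal.

\begin{coro}\label{cor:cat}
Given fixed working costs $\hat c(x,v)\in[0,1]$, apply Proposition \ref{prop:cat} to the sample and the new unit, numbered at random. The resulting algorithm is design-unbiased, and
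\begin{equation}\label{ub2}
L(F,P)\leq A_n(P)+\frac{14C+3}{n+1}+2E\max_v|\hat c(x,v)-c(x,v)|.
\end{equation}
\end{coro}

\section{Optimality, training and other designs} \label{sec:scope}

\subsection{The smallest loss}

The bounds above combine into the main result. For the statements on sharpness, let the feature space contain at least $C$ points, or two in part (b).

\begin{proposition}\label{prop:main}
For every $P$ and $n$, the following hold.
\begin{enumerate}
\item[(a)] For $C$ classes and any loss in $[0,1]$,
\[
A_n(P)\leq L_n^*(P)\leq A_n(P)+\frac{14C+3}{n+1}.
\]
Under misclassification loss, if $C\leq n+1$, some distribution has $A_n=0$ and $L_n^*\geq(C-1)/\{e(n+1)\}$.
\item[(b)] For outcomes in $[0,1]$ and squared loss,
\[
A_n(P)\leq L_n^*(P)\leq A_n(P)+\frac{16}{n+1}.
\]
Some distribution with outcomes in $\{0,1\}$ has $A_n=0$ and $L_n^*\geq1/\{e(n+1)\}$.
\end{enumerate}
\end{proposition}

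\subsection{Trained scores}

The upper bounds in Proposition \ref{prop:main} use the true $\eta$ or $c$. In practice one can adopt the SRS-SRS $pq$-design of Zhang et al.\ (2026). Draw a training set $s_1$ of size $n_1<n$ from $s$ by SRS, obtain $\mu$ or $\hat c$ from $s_1$ by any ML method, and apply the constructions above to $s_2=s\setminus s_1$, of size $n_2$.

\begin{coro}\label{cor:train}
The resulting algorithms are design-unbiased. Conditional on the training data, they satisfy \eqref{ub1} and \eqref{ub2}, respectively, with $n_2$ in place of $n$.
\end{coro}

In Example \ref{ex}, let $n_1=\lceil\sqrt n\rceil$ and use the two training-set group means as scores. These are defined and correctly ordered except with probability exponentially small in $\sqrt n$. This one algorithm therefore attains both terms of the expansion \eqref{exAn}, for every fixed $\epsilon$.

\subsection{Other designs and the whole frame}

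Proposition \ref{prop:lower} concerns SRS and algorithms that see one out-of-sample unit at a time. One may ask whether the $n^{-1/2}$ term in \eqref{exAn} disappears if the design is changed, or if all of $R$ is classified jointly. It does not.

\begin{proposition}\label{prop:frame}
Fix $x_1,\dots,x_N\in\{0,1\}$ and any sampling design $p(s)$ of fixed size $n<N$. Let $\hat y_i\in\{0,1\}$, $i\in R$, be computed from $s$, its outcomes, all $N$ features and random numbers. Suppose $E\sum_R(\hat y_i-y_i)=0$ for every fixed $y\in\{0,1\}^N$.

Let the $y_i$ be obtained by flipping the $x_i$ independently with probability $\epsilon<\frac12$, and put $\nu=\epsilon(1-\epsilon)$. If $4n\nu\geq1$, the expected out-of-sample misclassification rate is at least
\[
\epsilon+(1-2\epsilon)\sqrt{\frac{\nu-1/(4n)}{e\,n}}.
\]
\end{proposition}

As $n$ grows, the second term is $\sqrt{\pi(1-\epsilon)/(2e)}>\frac12$ times that in \eqref{exAn}. No such strategy can therefore remove even half of it.

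\section{Summary of findings and future research} \label{sec:final}

Under SRS, design-unbiasedness for the outcome distribution is equivalent to conservation of the outcomes of every $n+1$ units. Their optimal reassignment determines the smallest unit-level loss, up to a remainder whose worst-case order is $C/n$ for classes and $1/n$ for bounded real outcomes. To this precision, it answers the accuracy question of Zhang et al.\ (2026) for algorithms under SRS. The gain over randomised classification approaches a factor of two in Example \ref{ex}, for large $n$ and small $\epsilon$, and it can never exceed two.

Three matters remain open. Proposition \ref{prop:frame} does not identify the exact optimum for general designs or joint classification. The donor rule needs only sorting, but \eqref{f} involves an expectation in $C$ dimensions, for which we have no efficient exact evaluation when $C$ is large. Finally, we do not know whether Corollary \ref{cor:det} extends beyond binary outcomes.

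\appendix
\section{Proofs} \label{app}

We use two standard facts (Schrijver, 1986). A doubly stochastic matrix is a convex combination of permutation matrices. The vertex--edge incidence matrix of a bipartite graph is totally unimodular, so a feasible linear system with this matrix, integer right-hand sides and integer bounds on the variables has an integer solution.

\medskip\noindent Lemma \ref{lem:cons}.
\begin{proof}
Let $b(S)$ be the left side of \eqref{cons} minus the right side. It is a symmetric function of $m$ points $z=(x,y)$. Grouping the pairs $(s,i)$ by $S=s\cup\{i\}$, the difference between the sides of \eqref{unb} is
\[
\binom Nn^{-1}\sum_{S\subseteq U,\,|S|=m}b(S).
\]
Hence \eqref{cons} is sufficient.

Conversely, fix a point $z_0$. We show by induction on $k=0,\dots,m$ that $b(z_1,\dots,z_k,z_0,\dots,z_0)=0$ for all $z_1,\dots,z_k$. Take the population consisting of $z_1,\dots,z_k$ and $N-k$ copies of $z_0$. Subsets omitting any of the first $k$ units contribute zero by induction. Each of the other $\binom{N-k}{m-k}\geq1$ subsets contributes the value in question, which must therefore vanish.
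\end{proof}

\noindent Proposition \ref{prop:lower}.
\begin{proof}
The sample and one out-of-sample unit form $m$ IID points, and $F_i$ is independent of $y_i$ given $x_i$. By symmetry,
\begin{equation}\label{loo}
L(F,P)=\frac1m\,E\sum_{i=1}^m\int c(x_i,v)\,F_i(dv).
\end{equation}
By \eqref{cons} and nonnegativity, each $F_i$ is supported on $\{y_1,\dots,y_m\}$. Put $W_{ij}=F_i(\{y_j\})/|\{k:y_k=y_j\}|$. Then $W$ is doubly stochastic, and the sum in \eqref{loo} equals $\sum_{i,j}W_{ij}c(x_i,y_j)$. This is at least its minimum over permutation matrices.
\end{proof}

\noindent Corollary \ref{cor:bench}.
\begin{proof}
(a) For an optimal $\sigma$ and a uniform index $I$, the pair $(x_I,y_{\sigma(I)})$ is an admissible coupling with cost $A_n$. Hence $A_\infty\leq A_n$.

Conversely, given any coupling, draw each $v_i$ from its conditional law given $x_i$, independently across units. The count difference $Z_u=\sum_i\{\I(v_i=u)-\I(y_i=u)\}$ has mean zero and variance at most $2m\Pr(y=u)$. Changing $\frac12\sum_u|Z_u|$ of the $v_i$ makes them a rearrangement of the $y_i$. Each change costs at most 1, and their expected number is at most $\sqrt{mC/2}$ by the Cauchy--Schwarz inequality.

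(b) Let $p_x$ be the vector of class probabilities given $x$. We have $1-\|p_x\|^2\leq2(1-\max_vp_{xv})=2\min_vc(x,v)$, which gives $\Gamma\leq2A_n$.

Next, let $W_{ij}$ be the probability that $i$ selects donor $j$ in $S$, so that $W_{ii}=0$. Give $j$ one class and all other units another. Then \eqref{cons} shows that column $j$ sums to 1. Given the features, the expected number of correct predictions is therefore
\[
\sum_{i\neq j}W_{ij}\langle p_{x_i},p_{x_j}\rangle
\leq\tfrac12\sum_{i,j}W_{ij}\big(\|p_{x_i}\|^2+\|p_{x_j}\|^2\big)=\sum_i\|p_{x_i}\|^2.\qedhere
\]
\end{proof}

\noindent Proposition \ref{prop:sort}.
\begin{proof}
The case $m\leq4$ is immediate. Let $m\geq5$ and fix the delegates. We use two facts about ranks. First, $r_{ab}(j)\leq\rho(j)\leq r_{ab}(j)+2$. Second, two ranks of $j$ whose pairs of blocks share a block differ by at most 1. Indeed, each equals the rank with only the shared delegate deleted, or that rank minus 1.

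\emph{Step 1.} Let $a<b<b'$ be consecutive in the list of $j$. If $j$ passes $(a,b)$, then $r_{bb'}(j)\leq3(b-1)+1\leq3(b'-1)$, so it passes $(b,b')$. Thus $j\neq d_b$ is sent to block $b$ exactly when it fails the pair ending at $b$ and passes the pair starting at $b$, where a pair absent from its list imposes no condition. Neither test uses $y_{d_b}$. The set sent to block $b$ therefore does not depend on $y_{d_b}$, and it excludes $d_b$.

Let $t_a$ indicate that $d_a$ is sent to a block below $a$. Then $t_1=0$ and $t_M=1$. For $1<a<M$, $t_a$ indicates that $d_a$ passes $(a-1,a+1)$.

For $a<M$, a unit other than $d_a,d_{a+1}$ is sent to one of the blocks $1,\dots,a$ exactly when $r_{a,a+1}(j)\leq3a$. There are $3a$ such units, since $3a\leq m-2$. After Step 1, these blocks therefore hold
\begin{equation}\label{count}
3a+t_a+t_{a+1}
\end{equation}
donors in total.

\emph{Step 2.} The unit $g_a$ exists because $2\leq3a-4\leq m-2$, and it is neither $d_{a-1}$ nor $d_{a^+}$. Its rank in any test involving block $a-1$ lies between $3a-5$ and $3a-3$. A pair ending at $a-1$ has threshold $3a-6$, and a pair starting there has threshold at least $3a-3$. So Step 1 sends $g_a$ to block $a-1$, and the moves are well defined and involve distinct units.

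Only the moves of $g_a$ and $g_{a+1}$ cross the boundary between blocks $a$ and $a+1$. They take place when $t_a=1$ and $t_{a+1}=1$, respectively. By \eqref{count}, blocks $1,\dots,a$ end with $3a$ donors. Hence $|D_a|=|B_a|$ for all $a$.

The pair $(t_a,g_a)$ is determined without the outcomes of $d_{a-1}$ and $d_{a^+}$, the delegates of the two blocks affected by the move. Thus $D_b$ still does not depend on $y_{d_b}$, and still excludes $d_b$.

\emph{Ranks.} Suppose Step 1 sends $j$ to block $b$. If $b$ has a successor in the list of $j$, that successor is at most $b+2$, so $\rho(j)\leq3(b+1)+2$. Otherwise $b\geq M-1$ and $\rho(j)\leq m\leq3b+4$. If $b$ has a predecessor, then $\rho(j)\geq3b-2$. Otherwise $b\leq2$ and $\rho(j)\geq1\geq3b-5$. A unit moved into block $b$ is $g_{b-1}$ or $g_b$, with rank between $3b-7$ and $3b-2$. In all cases $3b-7\leq\rho(j)\leq3b+5$ for $j\in D_b$. Since $3b-2\leq i\leq3b+1$ for $i\in B_b$, we obtain $|\rho(j)-i|\leq8$.

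Finally, average over the delegates as in \eqref{W}. Row $i\in B_a$ sums to $|D_a|/|B_a|=1$, and each column sums to 1 because the $D_a$ partition the units. The other properties hold for every choice of delegates, and so hold for $W$.
\end{proof}

\noindent Corollary \ref{cor:ordered}.
\begin{proof}
Fix the order of the $m$ units, which does not depend on their outcomes. By Proposition \ref{prop:sort}, $\sum_jW_{ij}\delta_{y_j}$ is computable without $y_i$, and these distributions satisfy \eqref{cons}. Averaging over the tie-breaking preserves this, so the rule is design-unbiased.

Write $\bar y_i=\sum_jW_{ij}y_j$, $\eta_i=\eta(x_i)$ and $h_i=h(\mu(x_i))$, so that $0\leq h_1\leq\dots\leq h_m\leq1$. Let $\sigma$ be optimal in \eqref{An}. We have $c(x,v)=v^2-2v\eta(x)+E(y^2\mid x)$. By conservation and the rearrangement inequality, the excess of the total cost over the optimum is
\[
2\sum_i\eta_i(y_{\sigma(i)}-\bar y_i)\leq2\sum_ih_i(y_{(i)}-\bar y_i)+2\sum_i|h_i-\eta_i|.
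\]
Let $Q_k=\sum_{i\leq k}(\bar y_i-y_{(i)})$, so that $Q_m=0$. The first $k$ rows of $W$ give the outcome of rank $r$ a total weight $\omega_r\in[0,1]$. These weights sum to $k$, equal 1 for $r\leq k-8$, and vanish for $r>k+8$. Thus $Q_k=\sum_r\{\omega_r-\I(r\leq k)\}y_{(r)}$ arises by moving mass at most 8 across at most 15 ranks, and $Q_k\leq8\Delta$. Summation by parts gives
\[
\sum_ih_i(y_{(i)}-\bar y_i)=\sum_{k<m}(h_{k+1}-h_k)Q_k\leq8\Delta.
\]
Now apply \eqref{loo} and take the infimum over $h$.
\end{proof}

\noindent Corollary \ref{cor:det}.
\begin{proof}
Since $\bar y_i$ does not depend on $y_i$, it is a weight on the edge of the cube $\{0,1\}^m$ through $y$ in direction $i$. The weights at each vertex $y$ sum to the integer $\sum_iy_i$. The cube is bipartite, so there are integer edge weights $\tilde y_i$ with the same vertex sums and $\lfloor\bar y_i\rfloor\leq\tilde y_i\leq\lceil\bar y_i\rceil$. Fix one such solution for each $m$, and use it as the classifier. It satisfies \eqref{cons}.

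If $y$ has $K$ zeros, then $\tilde y_i=\bar y_i=0$ for $i\leq K-8$. Hence $\tilde y_i>y_{(i)}$ for at most 8 indices, and for none when all outcomes are equal. So $Q_k\leq8\Delta$ holds with $\tilde y_i$ in place of $\bar y_i$, and the preceding proof applies.
\end{proof}

\noindent Lemma \ref{lem:tree}.
\begin{proof}
Use the perturbed gains. Place the unassigned units in a class 0 with zero gain and unlimited capacity. For each unit $j$, in class $u$ under $T(z)$, and each $v\neq u$, draw an arc $u\to v$ of length $w_{ju}-w_{jv}$, representing the move of $j$ to $v$. Call a class \emph{open} if it has spare capacity under $T(z)$.

The arcs of a simple cycle, or of a simple path to an open class, move distinct units and leave the assignment feasible for $z$. All such cycles and nonempty paths have positive length, because $T(z)$ is the unique optimum.

Suppose $T(z-\delta_u)\neq T(z)$. Then $T(z)$ is infeasible for $z-\delta_u$, so class $u$ holds exactly $z_u\geq1$ units. The moves from $T(z)$ to $T(z-\delta_u)$ decompose into simple cycles and simple paths from shrinking classes to growing classes. A growing class is open, and at least one path starts at $u$.

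Any simple path from $u$ to an open class, taken alone, gives an assignment feasible for $z-\delta_u$. All other components have positive length. By optimality, the moves therefore form a single path $\gamma_u$, the unique shortest path from $u$ to an open class. As cycles have positive length, it is also the unique shortest such walk. It does not leave class 0, since stopping there would be shorter.

If $\gamma_u$ and $\gamma_{u'}$ both leave a class $v$, their continuations from $v$ coincide. Otherwise, exchanging the continuations would change both walks while preserving their total length, contrary to uniqueness. So the union of these paths has at most one arc leaving each of $1,\dots,C$. Each arc contributes at most one entry to each of $J^+(z)$ and $J^-(z)$.
\end{proof}

\noindent Proposition \ref{prop:cat}.
\begin{proof}
Inequalities between vectors or matrices are entrywise. Let $V(z)$ be the gain of $T(z)$ under the unperturbed $w$. It is nondecreasing in $z$, and falls by at most 1 when one capacity is reduced by 1. As the perturbed gains are positive, $T(z)$ assigns $\min(m,\sum_vz_v^+)$ units. Direct summation gives $E(1+\xi_v)^+=\frac23$ and $E(-\xi_v)^+=\frac43$.

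\emph{Bounds on the claims.} By Lemma \ref{lem:tree}, the entries of each of $\theta^\pm(z)$ sum to at most $C$. By definition of $J^\pm$,
\[
-\theta^-(z)\leq\bar T(z-\delta_u)-\bar T(z)\leq\theta^+(z).
\]
A unit shift changes each point probability of $\xi$ by a factor between $\frac12$ and 2, so $\frac12\theta^+(z)\leq\theta^+(z-\delta_u)\leq2\theta^+(z)$. Let $z$ be a count vector with total $m-1$. It follows that, for every $u$ with $z_u\geq1$,
\begin{equation}\label{sand}
\underline G_{jv}(z)\leq G_{jv}(z-\delta_u)\leq\I(z_v\geq1)\,\bar T_{jv}(z),
\end{equation}
where
\[
\underline G_{jv}(z)=\I(z_v\geq2)\,\bar T_{jv}(z)-\theta^-_{jv}(z)-4\theta^+_{jv}(z).
\]
Neither bound in \eqref{sand} depends on $u$. The upper bound sums over $j$ to at most $z_v$, since $E(z_v+\xi_v)^+\leq z_v-1+\frac23$ when $z_v\geq1$.

The matrix $\bar T(z)$ has total mass at least $m-1-\frac43C$ and gain at least $V(z)-\frac43C$. A column with $z_v\leq1$ has mass at most $\frac23$. Thus the nonnegative matrix $\bar T(z)-\underline G(z)$ has mass at most $\frac23C+5C$, and
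\begin{equation}\label{mass}
\sum_{j,v}\underline G_{jv}(z)\geq m-1-7C,\qquad
\sum_{j,v}w_{jv}\underline G_{jv}(z)\geq V(z)-7C.
\end{equation}
Each row of $\underline G(z)$ has mass at most 1 and gain at most 1.

\emph{Nonnegativity.} Fix $i$ and take $z=k^i$, so that $k^{ij}=z-\delta_{y_j}$. By \eqref{sand} and \eqref{mass},
\[
\sum_{j\neq i}G_j(k^{ij})\leq k^i\quad\text{and}\quad
\sum_{j\neq i}\Big(1-\sum_vG_{jv}(k^{ij})\Big)\leq7C+1.
\]
Since $k^{ij}\leq k^i$, these give
\[
\sum_{j\neq i}H_j(k^{ij})\leq\Big(1+\frac{7C+1}{m-2}\Big)k^i=\frac{k^i}{\beta}.
\]
Substituting in \eqref{f}, and using $H_i\geq G_i$, we obtain
\begin{equation}\label{pos}
f_i\geq\frac{\beta}{m-1}\sum_{j\neq i}G_i(k^{ij})\geq0.
\end{equation}

\emph{Conservation.} The vector $f_i$ does not involve $y_i$. Its entries sum to 1 because each $H_j$ is a probability vector. The terms $H_i(k^{ij})-H_j(k^{ij})$ are antisymmetric in $(i,j)$, so $\sum_if_i=\sum_ik^i/(m-1)=k$, where $k=\sum_i\delta_{y_i}$.

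\emph{Gain.} Fix $j$ and take $z=k^j$ in \eqref{sand} and \eqref{mass}. Omitting row $j$ loses at most 1, so
\[
\sum_{i\neq j}\langle w_i,G_i(k^{ij})\rangle\geq V(k^j)-7C-1\geq V(k)-7C-2.
\]
The left side is also nonnegative. Summing over $j$ and using \eqref{pos},
\[
\sum_i\langle w_i,f_i\rangle\geq\beta\,\{V(k)-7C-2\}\geq V(k)-(1-\beta)m-7C-2.
\]
Finally, $(1-\beta)m\leq7C+1$, and $V(k)=m-\min_\sigma\sum_ic_{i,y_{\sigma(i)}}$.
\end{proof}

\noindent Corollary \ref{cor:cat}.
\begin{proof}
Unbiasedness follows from Lemma \ref{lem:cons}. Replacing $\hat c$ by $c$ changes both the total cost of $f$ and the optimal assignment cost by at most $\sum_i\max_v|\hat c(x_i,v)-c(x_i,v)|$. Now apply \eqref{loo}.
\end{proof}

\noindent Proposition \ref{prop:main}.
\begin{proof}
The two-sided bounds follow from Proposition \ref{prop:lower}, with \eqref{ub2} for $\hat c=c$ and \eqref{ub1} for $\mu=\eta$.

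For sharpness, observe that a design-unbiased $F(x,s)$ is supported on the sample outcomes. To see this, complete $s$ by a unit with features $x$ and an outcome already present in $s$, and apply \eqref{cons}. Now let $x$ determine $y$, so that $A_n=0$, and give each of $C-1$ classes probability $1/m$. The new unit is misclassified whenever its class is absent from the sample. This has probability at least
\[
\frac{C-1}m\Big(1-\frac1m\Big)^{m-1}\geq\frac{C-1}{em}.
\]
For (b), take two classes with outcomes 0 and 1.
\end{proof}

\noindent Corollary \ref{cor:train}.
\begin{proof}
Let $F^{s_1}$ be the rule based on the score trained on $s_1$. It conserves the outcomes of $S\setminus s_1$. Summing over subsets $s_1\subset S$ of size $n_1$,
\begin{align*}
\sum_{i\in S}F_i&=\binom n{n_1}^{-1}\sum_{s_1}\sum_{i\in S\setminus s_1}F^{s_1}\big(x_i,S\setminus(s_1\cup\{i\})\big)\\
&=\binom n{n_1}^{-1}\sum_{s_1}\sum_{i\in S\setminus s_1}\delta_{y_i}=\sum_{i\in S}\delta_{y_i}.
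\end{align*}
Lemma \ref{lem:cons} gives unbiasedness. Given the training data, the other units remain IID under $P$, so Corollaries \ref{cor:ordered} and \ref{cor:cat} apply with sample size $n_2$.
\end{proof}

\noindent Proposition \ref{prop:frame}.
\begin{proof}
Let $Z=\sum_R(\hat y_i-x_i)/(N-n)$. Given $s$, the out-of-sample outcomes are independent of the predictions. The expected error rate is therefore
\[
\epsilon+\frac{1-2\epsilon}{N-n}\,E\sum_{i\in R}|\hat y_i-x_i|\ \geq\ \epsilon+(1-2\epsilon)E|Z|.
\]
Since $4n\nu\geq1$, we have $n\geq2$, and there is $t\in(0,\pi]$ with $2\nu(1-\cos t)=1/n$. Put $\zeta=\cos t+\sqrt{-1}\sin t$ and $\eta_j=\Pr(y_j=1)$, and let
\[
\varphi_j=1-\eta_j+\eta_j\zeta,\qquad\lambda_j=\zeta^{y_j}/\varphi_j.
\]
The $\lambda_j$ are independent with mean 1, and $|\varphi_j|^2=1-1/n$ for every $j$.

For each fixed $y$, the expectation of $Z$ equals that of $\sum_R(y_i-x_i)/(N-n)$. Multiply this identity by $\prod_{j\in U}\lambda_j$ and average over $y$, to get
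\[
E\Big(Z\prod_{j\in s}\lambda_j\Big)=E_p\Big(\frac1{N-n}\sum_{j\in R}\Big(\frac{\eta_j\zeta}{\varphi_j}-x_j\Big)\Big).
\]
The right side has imaginary part $\nu\sin t/(1-1/n)$. The left side has modulus at most $(1-1/n)^{-n/2}E|Z|$. Hence
\[
E|Z|\geq(1-1/n)^{(n-2)/2}\,\nu\sin t\geq e^{-1/2}\,\nu\sin t.
\]
The choice of $t$ gives $(\nu\sin t)^2=\{\nu-1/(4n)\}/n$, which completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alon} Alon, N., Fischer, F., Procaccia, A. and Tennenholtz, M. (2011). Sum of us: Strategyproof selection from the selectors. \textit{Proceedings of TARK XIII}, 101--110.

\bibitem{an} An, Z., Dagdoug, M., Haziza, D. and Till\'e, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

\bibitem{aronow} Aronow, P.M. and Lopatto, P. (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.

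\bibitem{blau} Blau, Y. and Michaeli, T. (2018). The perception-distortion tradeoff. \textit{Proceedings of CVPR}, 6228--6237.

\bibitem{cembrano} Cembrano, J., Fischer, F. and Klimm, M. (2023). Impartial rank aggregation. arXiv:2310.13141.

\bibitem{chauvet} Chauvet, G., Deville, J.-C. and Haziza, D. (2011). On balanced random imputation in surveys. \textit{Biometrika}, 98:459--471.

\bibitem{cover} Cover, T.M. and Hart, P.E. (1967). Nearest neighbor pattern classification. \textit{IEEE Transactions on Information Theory}, 13:21--27.

\bibitem{clippel} de Clippel, G., Moulin, H. and Tideman, N. (2008). Impartial division of a dollar. \textit{Journal of Economic Theory}, 139:176--191.

\bibitem{dong} Dong, E., Schein, A., Wang, Y. and Garg, N. (2024). Addressing discretization-induced bias in demographic prediction. arXiv:2405.16762.

\bibitem{freirich} Freirich, D., Weinberger, N. and Meir, R. (2024). Characterization of the distortion-perception tradeoff for finite channels with arbitrary metrics. arXiv:2402.02265.

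\bibitem{ghosh} Ghosh, A., Roughgarden, T. and Sundararajan, M. (2012). Universally utility-maximizing privacy mechanisms. \textit{SIAM Journal on Computing}, 41:1673--1693.

\bibitem{godambe} Godambe, V.P. and Joshi, V.M. (1965). Admissibility and Bayes estimation in sampling finite populations. I. \textit{Annals of Mathematical Statistics}, 36:1707--1722.

\bibitem{halmos} Halmos, P.R. (1946). The theory of unbiased estimation. \textit{Annals of Mathematical Statistics}, 17:34--43.

\bibitem{haussler} Haussler, D., Littlestone, N. and Warmuth, M.K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. \textit{Information and Computation}, 115:248--292.

\bibitem{hsu} Hsu, J., Morgenstern, J., Rogers, R., Roth, A. and Vohra, R. (2016). Do prices coordinate markets? arXiv:1511.00925.

\bibitem{little} Little, R.J.A. (1988). Missing-data adjustments in large surveys. \textit{Journal of Business \& Economic Statistics}, 6:287--296.

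\bibitem{sanguiao} Sanguiao-Sande, L. and Zhang, L.-C. (2021). Design-unbiased statistical learning in survey sampling. \textit{Sankhya A}, 83:714--744.

\bibitem{schrijver} Schrijver, A. (1986). \textit{Theory of Linear and Integer Programming}. Wiley, Chichester.

\bibitem{zhang} Zhang, L.-C., Tam, S.-M., Sanguiao-Sande, L., Yung, W. and Holmberg, A. (2026). On design-unbiased algorithmic Machine Learning. arXiv:2606.28795.

\end{thebibliography}
\end{document}
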